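# Lazy on Average: Feature Learning without Forgetting in Wide Two-Layer Networks with Task-Specific Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling limits of continual learning suggest that a network must either stay lazy and remember, or learn features and forget. Graldi et al. (2025) ask for a parameterization that escapes this choice. We give one for two-layer networks with the square loss and a separate, zero-initialized head for each task. It is gradient descent with ordinary dropout, in which the richness $\gamma$ and the keep probability vanish together.

For fully trained ReLU networks and fixed numbers of tasks and steps, forgetting is $O(\gamma^2)$ on every task sequence. Yet at sufficiently large width, each nondegenerate task changes the feature kernel by order one, and later tasks use the new features.

We then study networks whose shared weights are gains on fixed random units. With threshold units, binary labels and a fixed dropout schedule, the final infinite-width network competes with every multi-head two-layer ReLU network of weight-decay norm $B$. For any $T$ tasks with $n$ examples each in the unit ball of $\mathbb R^d$, its average excess risk as $\gamma\to0$ is $O(B/\sqrt n+B\sqrt{d\log(3n)/T}+1/T)$. Finally, we construct a gain network on which the same schedule succeeds, while gradient flow without dropout has constant risk under every schedule of $\gamma$.

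## 1. Introduction

A continual learner should improve its features as tasks arrive, and it should keep solving the earlier tasks. The two goals conflict, because old predictions are computed from the features being changed. The resulting loss of performance is called *catastrophic forgetting* (CF).

Graldi et al. (2025) study this conflict through scaling limits. They vary a richness parameter that interpolates between lazy training (Chizat et al., 2019) and the maximal update parameterization, $\mu$P (Yang & Hu, 2021). In their experiments and mean-field simulations, forgetting tracks the movement of the features, and width does not remove the resulting stability–plasticity tradeoff. They close by asking for parameterizations whose large-width limit has maximal feature learning and does not forget.

We construct one for two-layer networks with task-specific heads, starting from an asymmetry between old and new heads. An old head is fixed, so its output responds to the *first* moment of the displacement of the neurons. A new head is trained through the feature kernel, which responds to the *second* moment. In $\mu$P, one parameter controls both moments. Rare, large updates separate them: if a fraction $\varepsilon$ of the neurons moves by $\varepsilon^{-1/2}$, the first moment vanishes and the second does not. Suitably scaled dropout produces such updates, so that the network is lazy on average and rich in mean square.

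### Contributions and Paper Structure

All results use the square loss and separate, zero-initialized heads. The numbers of tasks and steps stay fixed as the width grows.

- In Section 4 we prove that a fully trained ReLU network has vanishing forgetting under this scaling. At sufficiently large width, every nondegenerate task adds an order-one term to the kernel, which later tasks use. With small enough learning rate and dropout strength, tasks with a positive definite initial kernel are fitted at a linear rate.
- In Section 5 we prove that the features can be statistically useful. When the shared weights are gains on random units and an anchor example is available, the limit is a multiplicative-weights algorithm. On any sufficiently long sequence of task distributions, the *final* network has excess risk $O(B/\sqrt n)$. In general, joint training cannot improve this order. ReLU networks attain the same rate if auxiliary steps are added.
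- In Section 6 we give a gain network for which gradient flow without dropout has risk at least $1/32$, however the richness and training time are adapted to the data.

## 2. Related Work

**Forgetting and Feature Learning.** Doan et al. (2021) analyze forgetting in the kernel regime. Taheri et al. (2025) prove that it vanishes in that regime for quadratic networks on XOR-cluster tasks. Recent work beyond the kernel regime treats homogeneous networks (Schliserman et al., 2026) and diagonal linear networks (Karpel et al., 2026).

Methods that both learn and retain features usually protect them explicitly, by freezing (Rusu et al., 2016; Li et al., 2022), storing samples (Wang et al., 2025), or projecting gradients (Peng & Risteski, 2022). The last paper also proves an impossibility result for *proper* learners of nonlinear features, which does not cover overparameterized networks. With unlimited width one could always freeze a copy of the network after each task. What is new here is that retention and transfer both arise from gradient descent, with every shared weight trainable throughout.

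**Scaling Limits and Dropout.** Dropout (Srivastava et al., 2014) reduces forgetting in experiments (Goodfellow et al., 2013), which Mirzadeh et al. (2020) attribute to implicit gating. Guha & Lakshman (2024) bound forgetting under per-task random masks, assuming that the relative movement of the weights vanishes with width. The idea that sparsity limits interference is therefore known. We show that order-one feature learning and transfer survive when interference vanishes.

The closest scaling analysis is that of Chizat, Marion & Yesbay (2025), who classify single-task mean-field limits of dropout when the step of a kept neuron stays bounded. They note that diverging steps leave the predictor stationary for bounded neurons, and that the general case depends on the growth of the neuron. We work with diverging steps and homogeneous neurons. The resulting jumps resemble the large gradient steps of Ba et al. (2022) and Damian et al. (2022).

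**Learning a Shared Representation.** Alquier et al. (2017) run exponential weights over representations and evaluate each task while it is being learned. We borrow their entropy argument, but evaluate all tasks on the final network. We also use the multi-task group norm (Argyriou et al., 2008), leave-one-out stability (Bousquet & Elisseeff, 2002), and the hyperbolic solution of diagonal networks (Woodworth et al., 2020).

## 3. Methodology

Tasks $t=1,\dots,T$ arrive in order, each with $n$ examples and labels in $[-1,1]$. We write $\langle u,v\rangle$ for the mean of $uv$ over the current batch and $\|\cdot\|$ for the associated norm. A kernel acts by $(\Phi u)(x)=\langle\Phi(x,\cdot),u\rangle$. The output for task $t$ is

$$f_t(x)=\frac1{\gamma N}\sum_{i=1}^N a_{t,i}\,\psi_i(w_i,x),\tag{1}$$

where $\gamma$ is the $\gamma_0$ of Graldi et al. The head $a_t$ starts at zero and is trained only during task $t$. The weights $w_i$ are shared. We consider two architectures.

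- **ReLU network.** Here $\psi_i(w,x)=\phi(w\cdot x)$, with $\phi(z)=\max(z,0)$, $\phi'(0)=0$ and $|x|\le1$. The $w_i$ start independent and uniform on the unit sphere of $\mathbb R^d$.
- **Gain network.** Here $\psi_i(w,x)=w\,\varphi(\theta_i,x)$, with $|\varphi|\le1$. The $\theta_i$ are drawn independently from a law $\pi$ and stay fixed. The scalar gains $w_i$ start at $1$.

At each step, dropout multiplies neuron $i$ by $\xi_i/p$, with fresh independent $\xi_i\sim\mathrm{Bernoulli}(p)$. Let $\tilde f$ be the resulting output and $\tilde r=y-\tilde f$. A gradient step on $\frac12\|\tilde r\|^2$ with the $\mu$P learning rate $\eta\gamma^2N$ is the simultaneous update

$$a_i\leftarrow a_i+\zeta_i\langle\tilde r,\psi_i(w_i,\cdot)\rangle,\qquad w_i\leftarrow w_i+\zeta_ia_i\langle\tilde r,\nabla_w\psi_i(w_i,\cdot)\rangle,\qquad \zeta_i=\frac{\eta\gamma\,\xi_i}p.\tag{2}$$

Masks are neither stored nor used at test time. Given a *dropout strength* $\kappa\ge0$, we set

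$$p=\frac{\eta^2\gamma^2}{\kappa+\eta^2\gamma^2},\qquad\text{so that}\qquad \mathbb E\zeta_i=\eta\gamma,\quad \operatorname{Var}\zeta_i=\kappa.\tag{3}$$

The value $\kappa=0$ means no dropout.

*Table 1. Three scalings of the same algorithm, at fixed $\eta$.*

| | Lazy | $\mu$P | This work |
|---|---|---|---|
| Richness $\gamma$ | $\to0$ | $\Theta(1)$ | $\to0$ |
| Keep probability $p$ | $1$ | $1$ | $\Theta(\gamma^2)$ |
| $\mathbb E\zeta$ | $\to0$ | $\Theta(1)$ | $\to0$ |
| $\mathbb E\zeta^2$ | $\to0$ | $\Theta(1)$ | $\to\kappa$ |

### 3.1. Metrics

Let $f_t^s$ be the output of head $t$ after task $s$. We measure forgetting uniformly over tasks and inputs:

$$\mathrm{CF}=\max_t\sup_x|f_t^T(x)-f_t^t(x)|.$$

In Sections 5 and 6, examples are drawn independently from distributions $\mathcal D_1,\dots,\mathcal D_T$ fixed in advance. Let $L_t(f)=\mathbb E_{\mathcal D_t}(y-f(x))^2$, and let $R_t(f)$ be the same risk after clipping $f$ to $[-1,1]$. The *average error* of the final network is

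$$\mathrm{AE}=\frac1T\sum_t\mathbb E\,R_t(f_t^T).$$

## 4. Dropout Decouples Feature Learning from Forgetting

For the ReLU network after task $t$, define the feature kernel and the mass

$$\Phi_t(x,x')=\frac1N\sum_i\phi(w_i\cdot x)\phi(w_i\cdot x'),\qquad m_t=\frac1N\sum_i|w_i|^2 .$$

At initialization, $m_0=1$.

**Theorem 4.1.** *Fix $T$, $J\ge2$ and $\eta,\kappa>0$. Train the ReLU network by (2)–(3), with $J$ full-batch steps per task.*

*(a) (Retention.) For each $\delta>0$ there is $C=C(\delta,T,J,\eta,\kappa)$ with the following property. For every width $N$ and every $\gamma\le\min(1,\kappa/\eta)$, with probability at least $1-\delta$, we have $\mathrm{CF}\le C\gamma^2$ simultaneously for all datasets.*

*Now fix the datasets and let $\gamma\to0$ with $N\gamma^{2TJ}\to\infty$. For each task $t$, with labels $y$, the following hold up to errors that tend to zero in probability.*

*(b) (Feature learning.) There is a nonnegative measure $\nu_t$, on unit vectors in the span of the task's inputs, such that for each $x,x'$,*

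$$\Phi_t(x,x')=\Phi_{t-1}(x,x')+\int\phi(u\cdot x)\phi(u\cdot x')\,d\nu_t(u).$$

*Its total mass is*

$$m_t-m_{t-1}\ \ge\ \frac{\kappa^2}{m_{t-1}}\big\langle y,\Phi_{t-1}(I-\eta\Phi_{t-1})y\big\rangle^2 .$$

*(c) (Reuse.) After the first step on task $t$, the output is $\eta\,\Phi_{t-1}y$.*

*(d) (Plasticity.) Fix $\lambda>0$. On the event that $\Phi_0\succeq\lambda I$ on the task's sample, $\eta m_{t-1}\le\frac12$ and $\kappa m_{t-1}\le\eta\lambda^2/20$, we have $\|y-f_t^t\|\le(1-\eta\lambda/2)^J$.*

The proof is in Appendix A.

**Remarks.** Call a task *nondegenerate* if the inner product in (b) stays away from zero. The weights then move by order one in mean square, as in $\mu$P. By (b) and (c), a new head sees at full strength every feature that earlier tasks added. By (a), an old head is unaffected by the features added later.

The features can be almost entirely replaced while every task is fitted. Suppose that the labels are $\pm1$ and that the inputs of each task are pairwise non-parallel, with $\Phi_0\succeq\lambda I$ for a common $\lambda$. Given any $m^\star>1$, take $\eta=1/(2m^\star)$ and $\kappa=\eta\lambda^2/(20m^\star)$. While $m_{t-1}\le m^\star$, part (d) applies and part (b) adds mass at least $\kappa^2\lambda^2/(4m^\star)$. So the mass reaches $m^\star$ after a number of tasks bounded independently of $J$ and $N$. The initial features then carry at most a fraction $1/m^\star$ of it.

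For comparison, run gradient flow without dropout on tasks that share a single input $x$. All positive preactivations grow by a common factor, so

$$f_t^T(x)=f_t^t(x)\sqrt{\Phi_T(x,x)/\Phi_t(x,x)}$$

at every $\gamma$. In that example, any growth of the kernel at $x$ changes the old outputs.

### 4.1. Large-Width Dynamics

Let $\Lambda=\eta\gamma/p$ be the step of a kept neuron, which is of order $1/\gamma$. Let $k_i$ count the steps, over all tasks so far, in which neuron $i$ was kept. Call the neuron *even* or *odd* according to the number of times it was kept *in the current task*. Its rescaled state is

$$z_i=\Lambda^{-k_i}(\Lambda a_i,\,w_i)\ \text{ if even},\qquad z_i=\Lambda^{-k_i}(a_i,\,\Lambda w_i)\ \text{ if odd}.$$

Let $\mathcal E$ and $\mathcal O$ be the sums of $N^{-1}\Lambda^{2k_i}\delta_{z_i}$ over the even and the odd neurons. By homogeneity,

$$f(x)=\frac1{\gamma\Lambda}\int a\,\phi(w\cdot x)\,d(\mathcal E+\mathcal O),\qquad \Phi(x,x')=\int\phi(w\cdot x)\phi(w\cdot x')\,d(\mathcal E+\Lambda^{-2}\mathcal O),\tag{4}$$

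and likewise $m=\int|w|^2\,d(\mathcal E+\Lambda^{-2}\mathcal O)$. With $r=y-f$ the residual without dropout, put

$$v(w)=\frac1n\sum_j r_j\,\phi'(w\cdot x_j)\,x_j,\qquad g(w)=v(w)\cdot w,$$

$$Q(a,w)=\big(g(w),\ w+a\,v(w)\big),\qquad P(a,w)=\big(a+g(w),\ a\,v(w)\big).$$

**Proposition 4.2.** *In the limit of Theorem 4.1, each step acts by*

$$\mathcal E\leftarrow\mathcal E+\kappa\,P_\#\mathcal O,\qquad \mathcal O\leftarrow\mathcal O+\kappa\,Q_\#\mathcal E,$$

*up to an error that tends to zero in probability against each locally Lipschitz test function.*

**Remarks.** Here $\#$ denotes the pushforward. In $\mu$P a step transports the law of the neurons, whereas here it adds mass and leaves the existing mass in place. Since $\phi'$ is discontinuous, we do not claim that the measures converge for every dataset. Theorem 4.1 needs only this recursion.

## 5. Sequential Training Attains the Rate of Joint Training

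We now ask whether the accumulated features help, starting with the gain network. Assume that each task has an *anchor*, an example $(x^\circ,y^\circ)$ with $|y^\circ\varphi(\theta,x^\circ)|=1$ for all $\theta$. If units and labels are $\pm1$-valued, every training example is an anchor. Task $t$ is trained by (2)–(3) in three stages:

1. One dropout step on the anchor, with $\eta=\gamma$ and $\kappa=1$.
2. $n$ full-batch steps without dropout, with $\eta=\beta_t/(2n)$, where $\beta_t=(1+2/n)^{1-t}$.
3. One full-batch dropout step, with $\eta=\gamma$ and $\kappa=1/4$.

Say that a function $h$ has *cost at most $H$* if some probability measure $\nu$ satisfies

$$\mathrm{KL}(\nu\|\pi)\le H,\qquad \sup_x\Big|h(x)-\int\varphi(\theta,x)\,d\nu(\theta)\Big|\le n^{-1/2}.$$

We compare with predictors that share any number of such features:

$$f_t^*=\sum_l c_{t,l}\,h_l,\qquad B=\sum_l\Big(\frac1T\sum_t c_{t,l}^2\Big)^{1/2}.\tag{5}$$

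**Theorem 5.1.** *Train the gain network with this schedule, and let $N\to\infty$ and then $\gamma\to0$. In the limit, $f_t^T=f_t^t$ for all $t$. For all $\mathcal D_1,\dots,\mathcal D_T$ and every comparator (5) whose features have cost at most $H$,*

$$\mathrm{AE}\le\frac1T\sum_tL_t(f_t^*)+\frac{9B}{\sqrt n}+5B\sqrt{\frac{H+\log n}T}+\frac{12}T .$$

**Corollary 5.2.** *Let inputs lie in the unit ball of $\mathbb R^d$, $d\ge2$. In the same limit, every comparator (5) with features $h_l(x)=\phi(u_l\cdot x)$, $|u_l|=1$, satisfies*

$$\mathrm{AE}\le\frac1T\sum_tL_t(f_t^*)+\frac{11B}{\sqrt n}+9B\sqrt{\frac{d\log(3n)}T}+\frac{12}T$$

*for each of the following learners.*

*(i) For $\pm1$ labels, the gain network under the schedule above, with units $\operatorname{sign}(u\cdot x-b)$, $u$ uniform on the sphere and $b$ uniform on $[-2,2]$.*

*(ii) The ReLU network under the modified schedule of Appendix B.4. That schedule fits each head alone, then takes three auxiliary dropout steps through a scratch head, two of them on synthetic inputs.*

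The proofs are in Appendix B.

**Remarks.** For a ReLU comparator, $B$ is the minimum over rescalings of the weight-decay penalty $\frac12\sum_l(|u_l|^2+\frac1T\sum_tc_{t,l}^2)$. The comparator may be optimized over both layers with knowledge of all $T$ distributions. The schedule depends on neither $B$, $H$ nor $T$, and the tasks need not be stationary.

The dimension enters only through $d/T$, so the cost of finding the features is shared among the tasks. The remaining term $B/\sqrt n$ cannot be improved in the generality of Theorem 5.1, even by joint training with the features known (Appendix B.5).

## 6. Tuning the Richness Alone Is Not Enough

Now train the infinite-width gain network by gradient flow without dropout. Task $t$ has its own richness $\gamma_t>0$ and its own finite training time. A *schedule* may choose both from $T$ and all data seen so far, including the current sample.

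**Theorem 6.1.** *For every $n$ there is a finite family of units, with an anchor, such that the following holds for every even $T$. There are two task sequences, each fitted exactly by a comparator with two shared features of cost $H=2^{O(n^2)}$ and with $B\le2$, such that every schedule has $\mathrm{AE}\ge1/32$ on one of them.*

The proof is in Appendix C.

**Remarks.** On the same network and sequences, Theorem 5.1 gives $\limsup_{T\to\infty}\mathrm{AE}\le18/\sqrt n$. The proof of Theorem 6.1 makes the stability–plasticity dilemma explicit. If the gains grow enough to generalize on the later tasks, they flip the sign of correct earlier predictions.

## 7. Conclusions

For wide two-layer networks with task-specific heads, feature learning need not cause forgetting. In the scaling studied here, the mean of the update controls forgetting and its variance drives feature learning. Dropout sets the two independently.

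The results are asymptotic. Parts (b)–(d) of Theorem 4.1 use a width exponential in the total number of steps, and we give no width bound for Theorem 5.1. The statistical guarantees rely on reweighting random directions, including in Corollary 5.2(ii). We have not proved such a guarantee for the unmodified ReLU dynamics of Section 4. Shared heads, deeper networks and practical widths remain open.

## A. The ReLU Network (Proofs of Theorem 4.1 and Proposition 4.2)

Throughout, $\gamma\le\min(1,\kappa/\eta)$. By (3),

$$p\Lambda^2=\kappa+\eta^2\gamma^2,\qquad \gamma\Lambda=(\kappa+\eta^2\gamma^2)/\eta,\qquad\Lambda\ge1 .$$

### A.1. Bounds at Every Width and Part (a)

Define $\tilde g,\tilde v$ as $g,v$, with $\tilde r$ in place of $r$. They are positively homogeneous of degrees $1$ and $0$, and satisfy $|\tilde v|\le\|\tilde r\|$ and $|\tilde g(w)|\le\|\tilde r\||w|$. By (2), a kept neuron changes parity, and its rescaled state $(a,w)$ becomes exactly

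$$\begin{aligned}&\big(\tilde g(w)+\Lambda^{-2}a,\ \ w+a\tilde v(w)\big)&&\text{if it was even},\\ &\big(a+\tilde g(w),\ \ a\tilde v(w)+\Lambda^{-2}w\big)&&\text{if it was odd}.\end{aligned}\tag{6}$$

At a task switch all neurons become even, and the state becomes $(0,w)$ or $(0,w/\Lambda)$.

Let $W=\frac1N\sum_i\Lambda^{2k_i}$, evaluated at the end of training. It depends only on the masks, and it bounds the mass of $\mathcal E+\mathcal O$ at all times. Its mean is

$$\mathbb EW=(1-p+p\Lambda^2)^{TJ}\le(1+\kappa+\eta^2)^{TJ}.$$

By Markov's inequality, $W\le(1+\kappa+\eta^2)^{TJ}/\delta$ with probability at least $1-\delta$. Work on this event. Constants $C$ depend only on $\delta,T,J,\eta,\kappa$.

Suppose that both components of every state have norm at most $R$ before a step. With $k_i$ the counts before the step,

$$|\tilde f(x)|\le\frac{R^2}{\gamma\Lambda\cdot p\Lambda^2}\cdot\frac1N\sum_{i\text{ kept}}\Lambda^{2k_i+2}\le\frac{\eta WR^2}{\kappa^2}.$$

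By (6), the bound after the step is $R(1+\|\tilde r\|)\le R(2+\eta WR^2/\kappa^2)$. Initially $R=1$. Hence all states and residuals are bounded by a constant $C$, for all datasets at once.

Fix $t$. Suppose neuron $i$ has count $k_i$ at the end of task $t$ and is kept $l_i$ more times afterwards. Write $w_i^t$ and $w_i^T$ for its unscaled weights after tasks $t$ and $T$. We use three facts.

- In either parity, $|a_{t,i}||w_i^t|\le C\Lambda^{2k_i-1}$.
- If $l_i\le1$, then $w_i^T=w_i^t$. Indeed, the head weight is zero the first time a neuron is kept in a task.
- Each later update multiplies the larger of $|w_i|$ and the absolute current head weight by at most $1+\Lambda\|\tilde r\|\le C\Lambda$. Hence $|w_i^T-w_i^t|\le C\Lambda^{l_i}|w_i^t|$.

Since $\phi$ is $1$-Lipschitz,

$$|f_t^T(x)-f_t^t(x)|\le\frac C{\gamma\Lambda}\cdot\frac1N\sum_{i:\,l_i\ge2}\Lambda^{2(k_i+l_i)}\Lambda^{-l_i}\le CW\Lambda^{-2}\le C\gamma^2 .\qquad\blacksquare$$

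### A.2. Proof of Proposition 4.2

By A.1, $W$, the residuals and the largest state are $O_P(1)$. Consider one step, so that $k_i\le TJ-1$. Let $c_i$ be numbers determined before the step, with $\max_i|c_i|=O_P(1)$. Then

$$\frac1N\sum_i\Lambda^{2k_i}c_i\Big(\frac{\xi_i}p-1\Big)=o_P(1).\tag{7}$$

Indeed, conditionally on the past, the sum has mean zero and variance at most

$$\max_ic_i^2\cdot\frac{W\Lambda^{2TJ-2}}{Np}=O_P\Big(\frac1{N\gamma^{2TJ}}\Big).$$

Applying (7) to the terms of (4) gives $\tilde r=r+o_P(1)$ on the sample. Hence $\sup_w|\tilde v(w)-v(w)|=o_P(1)$. By (6), the new state of a kept neuron is $Qz_i$ or $Pz_i$, up to an error that is $o_P(1)$ uniformly in $i$.

Let $F$ be locally Lipschitz. The kept even neurons remove mass at most $\Lambda^{-2}W=o_P(1)$ from $\mathcal E$. The kept odd neurons add to $\int F\,d\mathcal E$ the amount

$$p\Lambda^2\cdot\frac1N\sum_{i\text{ odd}}\Lambda^{2k_i}\frac{\xi_i}pF(Pz_i)+o_P(1)=\kappa\int F\circ P\,d\mathcal O+o_P(1).$$

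The equality is (7), which applies because $F(Pz_i)$ is determined before the step. No continuity of $P$ is needed. The argument for $\mathcal O$ is identical. $\blacksquare$

### A.3. Parts (b)–(d)

We omit $o_P(1)$ errors. By (4) and Proposition 4.2, a step changes the kernel, the mass and the output by

$$\Delta\Phi(x,x')=\kappa\int\phi(av\cdot x)\phi(av\cdot x')\,d\mathcal O,\qquad \Delta m=\kappa\int a^2|v|^2\,d\mathcal O,\tag{8}$$

$$\Delta f(x)=\eta\int g\,\phi\big((w+av)\cdot x\big)\,d\mathcal E+\eta\int(a+g)\,\phi(av\cdot x)\,d\mathcal O,\tag{9}$$

where $g=g(w)$ and $v=v(w)$. In particular, $m\ge1$ and $\Phi\succeq\Phi_0$ at all times.

**Part (c).** At the start of a task, $\mathcal O=0$ and $\mathcal E$ is supported on $a=0$. So (9) gives $f=\eta\Phi_{t-1}y$ after one step.

**Part (b).** Sum (8) over the task. Let $\nu_t$ collect the directions of the vectors $av$, with weights $\kappa|av|^2\,d\mathcal O$. These vectors lie in the span of the inputs, and the total weight is $m_t-m_{t-1}$.

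For the lower bound, consider the second step, where $r=(I-\eta\Phi_{t-1})y$. Apply Proposition 4.2 to the first step, with the test functions $|w|^2$ and $a\phi(w\cdot x_j)$. This gives

$$\int|w|^2\,d\mathcal O=\kappa m_{t-1},\qquad\int a\,g(w)\,d\mathcal O=\kappa\langle r,\Phi_{t-1}y\rangle .$$

Since $|g|\le|v||w|$, the Cauchy–Schwarz inequality in (8) yields $\Delta m\ge\kappa^2\langle r,\Phi_{t-1}y\rangle^2/m_{t-1}$.

**Part (d).** Let $\rho=\|r\|$ and

$$Z=\int a^2\,d\mathcal O+\int|a||w|\,d(\mathcal E+\mathcal O).$$

The task starts with $Z=0$ and $\rho\le1$. Use $|v|\le\rho$ and $|g|\le\rho|w|$ in Proposition 4.2, (8) and (9). As long as $\rho\le1$,

$$\Delta Z\le\kappa\rho(2m+Z),\qquad\Delta m\le\kappa\rho Z,\qquad|\Delta f-\eta\Phi r|\le\eta\rho Z .$$

Only finitely many $O_P(1)$ quantities are involved, so by compactness it suffices to argue with the errors set to zero. Note that $\lambda\le\|\Phi_0\|\le1$.

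We show by induction that after $s$ steps,

$$m\le2m_{t-1},\qquad Z\le\lambda/2,\qquad\rho\le(1-\eta\lambda/2)^s.$$

If this holds so far, then $\lambda I\preceq\Phi\preceq mI\preceq I/\eta$. The next residual therefore has norm at most $(1-\eta\lambda+\eta Z)\rho\le(1-\eta\lambda/2)\rho$. The values of $\rho$ sum to at most $2/(\eta\lambda)$, so after the next step

$$Z\le\frac{9\kappa m_{t-1}}{\eta\lambda}<\frac\lambda2,\qquad m\le m_{t-1}+\frac\kappa\eta<2m_{t-1}.\qquad\blacksquare$$

## B. The Statistical Guarantee (Proofs of Theorem 5.1 and Corollary 5.2)

### B.1. The Limit Dynamics

With $g(\theta)=\langle r,\varphi(\theta,\cdot)\rangle$, a neuron of the infinite-width gain network evolves by

$$(a,w)\leftarrow(a+\zeta gw,\ w+\zeta ga),$$

where $r$ is the residual of the output $\gamma^{-1}\mathbb E[aw\,\varphi(\theta,x)]$.

To justify this, fix $\gamma$ and the data, and couple the finite network to $N$ independent such neurons with the same $\theta_i$ and masks. All weights are bounded independently of $N$, and the updates are polynomial. By the law of large numbers and induction over the steps, the two systems differ by $o_P(1)$. The clipped risks then converge by bounded convergence.

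Conditionally on $\theta$, let $U=\mathbb Ea^2$, $V=\mathbb Ew^2$ and $S=\gamma^{-1}\mathbb E[aw]$, so that $f=\int S\varphi\,d\pi$. With $\sigma=\kappa+\eta^2\gamma^2$, equation (3) gives

$$\begin{aligned}\Delta U&=2\eta\gamma^2gS+\sigma g^2V,\\ \Delta V&=2\eta\gamma^2gS+\sigma g^2U,\\ \Delta S&=\eta g(U+V)+\sigma g^2S .\end{aligned}$$

For an earlier head $a'$, let $S'=\gamma^{-1}\mathbb E[a'w]$ and $U'=\mathbb E[a'a]$. Then

$$\Delta S'=\eta gU',\qquad\Delta U'=\eta\gamma^2gS',$$

and $U'=0$ at the start of each task.

These recursions are polynomial in $\gamma$ and $\eta$, so the limit is obtained by setting $\gamma=0$. Then $U'$ stays zero and $S'$ is constant, which proves $f_t^T=f_t^t$.

Let $\mu_t=\beta_tV\pi$ at the start of task $t$. Write $M_t$ for its mass and $K_t=\int\varphi\otimes\varphi\,d\mu_t$ for its kernel. The three stages act as follows.

- Stage 1 has $g^2=1$. It sets $U=V$, and leaves $V$ unchanged and $S=0$.
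- Stage 2 leaves $U$ and $V$ unchanged, and performs $n$ steps $f\leftarrow f+K_tr/n$. Call the result $F_t$, its residual $r_t$, and put $g_t(\theta)=\langle r_t,\varphi(\theta,\cdot)\rangle$.
- Stage 3 multiplies $V$ and $S$ by $1+g_t^2/4$.

With $q_t=\int g_t^2\,d\mu_t=\langle r_t,K_tr_t\rangle$, we obtain

$$\mu_1=\pi,\qquad\mu_{t+1}=\frac{1+g_t^2/4}{1+2/n}\,\mu_t,\qquad M_{t+1}=\frac{M_t+q_t/4}{1+2/n}.\tag{10}$$

### B.2. The Risk on One Task

Suppose $M_t\le n$. Then $0\preceq K_t/n\preceq I$ on the sample, so every residual in stage 2 has norm at most $1$. On an eigenvector of $K_t$ with eigenvalue $k$, the final residual is $\rho$ times the label component, where $\rho=(1-k/n)^n\le1/(1+k)$. Thus $k\rho^2\le\rho(1-\rho)$, and

$$q_t\le\langle r_t,F_t\rangle\le1.\tag{11}$$

By (10), $M_{t+1}\le n$. Since $M_1=1$, the bound $M_t\le n$ holds for all $t$.

**Training error.** Expanding $\|y-f_t^*\|^2=\|r_t+F_t-f_t^*\|^2$ and using (11) gives

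$$\|r_t\|^2\le\|y-f_t^*\|^2+2\langle r_t,f_t^*\rangle-2q_t .$$

**Generalization.** Condition on the earlier tasks, which determine $K_t$. Let $F^{-j}$ be the result of stage 2 when example $j$ is omitted from each update, with the same normalization. It is independent of example $j$.

In the reproducing kernel Hilbert space of $K_t$, put $e_l=K_t(x_l,\cdot)$, whose squared norm is at most $M_t$. The difference $D$ between the two runs obeys

$$D\leftarrow\Big(I-\frac1{n^2}\sum_{l\ne j}e_l\otimes e_l\Big)D+\frac{r_j^{(s)}}{n^2}\,e_j,$$

where $r^{(s)}$ is the residual of the full run at step $s$. The operator is a contraction because $M_t\le n$. Hence

$$\sup_x|F_t-F^{-j}|\le\frac{M_t}{n^2}\sum_{s<n}|r_j^{(s)}|.$$

The average of the right side over $j$ is at most $M_t/n$.

The clipped loss is $4$-Lipschitz and at most the unclipped loss. Replace $F_t$ by $F^{-j}$ in the risk, evaluate on example $j$, and replace back. Averaging over $j$ gives

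$$\mathbb ER_t(F_t)\le\mathbb E\big[\|r_t\|^2+8M_t/n\big].$$

**The last step.** Since $|g|\le1$ throughout stage 2, at its end $|S|\pi\le\mu_t$. Stage 3 therefore changes the output by at most $q_t/4$, and the risk by at most $q_t$.

Combining the three estimates,

$$\mathbb ER_t(f_t^T)\le L_t(f_t^*)+\mathbb E\big[2\langle r_t,f_t^*\rangle+8M_t/n-q_t\big].\tag{12}$$

### B.3. Summing over Tasks

By (10), $8M_t/n-q_t=4(1+2/n)(M_t-M_{t+1})$. These terms sum to at most $12$.

For $z\in[0,1]$ we have $\log(1+z/4)\ge z/5$, so (10) gives

$$\log\frac{d\mu_{T+1}}{d\pi}\ge\frac15\sum_tg_t^2-\frac{2T}n .$$

By Jensen's inequality, the integral of the left side against a probability measure $\nu$ is at most $\mathrm{KL}(\nu\|\pi)+\log M_{T+1}$. Whenever $\mathrm{KL}(\nu\|\pi)\le H$, it follows that

$$\frac1T\sum_t\int g_t^2\,d\nu\le\frac{10}n+\frac{5(H+\log n)}T.\tag{13}$$

If $h$ has cost at most $H$, witnessed by $\nu$, then $|\langle r_t,h\rangle|\le n^{-1/2}+(\int g_t^2\,d\nu)^{1/2}$. Hence

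$$\Big(\frac1T\sum_t\langle r_t,h\rangle^2\Big)^{1/2}\le\frac{1+\sqrt{10}}{\sqrt n}+\sqrt{\frac{5(H+\log n)}T}.$$

Apply Cauchy–Schwarz to each feature in (5). This bounds $\frac1T\sum_t\langle r_t,f_t^*\rangle$ by $B$ times the right side. Averaging (12) proves Theorem 5.1. $\blacksquare$

### B.4. Proof of Corollary 5.2

The sphere is covered by $(3\sqrt n)^d$ caps of Euclidean radius $n^{-1/2}$, so each such cap has measure at least $(3\sqrt n)^{-d}$. Averaging $\phi(u\cdot x)$ over the cap around $u_l$ approximates $h_l$ within $n^{-1/2}$.

**Learner (i).** For $|z|\le1$, the average of $\operatorname{sign}(z-b)$ over $b\in[-2,-1]\cup[0,1]$ equals $\phi(z)$. Condition $\pi$ on this set of biases and on the cap. This shows that $h_l$ has cost at most $H=d\log(3\sqrt n)+\log2$. Since $H+\log n\le2d\log(3n)$, Theorem 5.1 gives the claim.

**Learner (ii).** Let $c=\mathbb E\phi(u\cdot x)$, for a unit vector $u$ and $x$ uniform on the sphere. Set

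$$\kappa^2=\frac1{c^2(8-c^2)},\qquad\beta_t=\big[(1+2/n)(1+\kappa^2c^4)\big]^{1-t}.$$

On task $t$, first train the head alone for $n$ steps without dropout, with $\eta=\beta_t/n$. Call its residual $r_t$.

Then attach a zero scratch head and take three steps (2)–(3) with $\eta=1$ and this $\kappa$, using prescribed residuals. The first step uses $r_t$ on the sample. The second and third use the constants $+1$ and $-1$, with the uniform distribution on the sphere as the batch. Discard the scratch head.

Write $u=w/|w|$ and $g_t(u)=\langle r_t,\phi(u\cdot{})\rangle$. In the last two steps, $g(w)=\pm c|w|$ and $v(w)=\pm cu$. The three steps therefore multiply $w$ by a scalar $X$:

| Steps in which the neuron is kept | $X$ |
|---|---|
| at most one | $1$ |
| $\{1,2\}$ | $1+\Lambda^2c\,g_t(u)$ |
| $\{1,3\}$ | $1-\Lambda^2c\,g_t(u)$ |
| $\{2,3\}$ | $1-\Lambda^2c^2$ |
| all three | $O(\Lambda^2)$ |

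This update is continuous except where $1+\Lambda^2cg_t(u)=0$. That set is null on the sphere, because $g_t$ is piecewise linear and homogeneous. So the coupling of B.1 again gives the limit $N\to\infty$, with errors now averaged over neurons.

Let $\gamma\to0$. By induction over tasks, $\mathbb E|w|^2$ and the residuals stay bounded. Each true head satisfies $|a_t|\le C\gamma|w|$ when it is fitted, and $\mathbb E[|X-1|\mid w]=O(p^2\Lambda^2)\to0$. Hence in the limit, no output changes after its head is fitted.

Let $\mu_t$ be the law of $u$ at the start of task $t$, weighted by $\beta_t|w|^2$. The head performs stage 2 of B.1 with the kernel of $\mu_t$. Since $p^2\Lambda^4\to\kappa^2$ and $p^3\Lambda^4\to0$, each continuous $F$ on the sphere satisfies, uniformly in $u$,

$$\mathbb E\big[X^2F(\operatorname{sign}(X)u)\mid u\big]\to F(u)+\kappa^2c^2g_t(u)^2\big(F(u)+F(-u)\big)+\kappa^2c^4F(-u).$$

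So the limiting $\mu_t$ remains even. Because $\kappa^2c^2=(1+\kappa^2c^4)/8$, it obeys (10) with $g_t^2$ replaced by $\bar g_t^2(u)=\frac12(g_t(u)^2+g_t(-u)^2)$.

We have $\int\bar g_t^2\,d\mu_t=q_t$ and $g_t^2\le2\bar g_t^2$. Thus (12) holds unchanged, and (13) holds with its right side doubled. The resulting constants are $2(1+\sqrt{20})\le11$ and $2\sqrt{20}\le9$. $\blacksquare$

### B.5. The Term $B/\sqrt n$ Is Necessary

This is the standard Assouad construction. Let $k\le n$ be a power of two. Take inputs uniform on $k$ points, and let the units be the $k$ Walsh functions. Labels are $\pm1$ with conditional mean $\pm\varepsilon$, where $\varepsilon=\frac14\sqrt{k/n}$. The sign of the mean is chosen uniformly and independently for each point and task. By Parseval and Cauchy–Schwarz, the regression functions have $B\le B_0:=\varepsilon\sqrt k$.

Flipping one sign changes the law of all the data by a KL divergence of at most $(n/k)\cdot3\varepsilon^2=3/16$. By Pinsker's inequality, any learner gets that sign wrong with probability at least $1/4$. Its average excess risk is therefore at least $\varepsilon^2/4=B_0/(16\sqrt n)$. $\blacksquare$

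## C. Gradient Flow without Dropout (Proof of Theorem 6.1)

Let $D=8\cdot4^{6n^2}$. The inputs are $x^\circ,x',x''$ and $j\in\{1,\dots,D\}$. The units take the following values.

| Unit | Mass under $\pi$ | $x^\circ$ | $x'$ | $x''$ | $j$ |
|---|---|---|---|---|---|
| $*$ | $1/2$ | $1$ | $-1/2$ | $1$ | $0$ |
| $s\in\{\pm1\}^D$ | $2^{-D-1}$ | $1$ | $1$ | $-1/2$ | $s_j$ |

The example $(x^\circ,1)$ is an anchor. In both sequences, the first $T/2$ tasks have $x$ uniform on $\{x',x''\}$ and label $1/2$. The remaining tasks have $x$ uniform on $\{1,\dots,D\}$, with label $0$ in the first sequence and label $1$ in the second. Both sequences are fitted exactly by the units $*$ and $(1,\dots,1)$, with coefficients in $\{0,1\}$. So $B\le2$ and $H=(D+1)\log2$.

Up to a change of time, gradient flow on task $t$ is $\dot a=\gamma_tgw$, $\dot w=\gamma_tga$. Its solution is

$$(a,w)=w^{\rm start}\,(\sinh z_t,\ \cosh z_t),\qquad z_t(\theta)=\gamma_t\int g(\theta)\,d\tau .$$

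Couple the two sequences so that they agree during the first half. We show that the two final average risks always sum to at least $1/16$. Taking expectations then proves the theorem.

After the first half, all units $s$ have the same gain $w_0>0$ and the same head weights. For each $t\le T/2$, the outputs at that moment therefore have the form

$$f_t(x')=b-b_*/2,\qquad f_t(x'')=b_*-b/2 .$$

In the first sequence nothing moves afterwards, since the labels and the new heads are zero. In the second, unit $*$ does not move, and the gain of unit $s$ is multiplied by $G(s)=\prod_{t>T/2}\cosh z_t(s)$. This replaces $b$ by $\bar Gb$, where $\bar G=\mathbb E_sG(s)$ for uniform $s$.

**Case 1: $\bar G\ge4$, and the early tasks fail.** If both displayed outputs are positive, then $b>0$ and $b_*<2b$. The final output at $x''$ in the second sequence is then $b_*-\bar Gb/2<0$. Otherwise, one of the outputs is already nonpositive in the first sequence.

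So for each $t\le T/2$, one of the two sequences has a nonpositive prediction on an input of probability $1/2$ and label $1/2$. Its risk on that task is at least $1/8$.

**Case 2: $\bar G<4$, and the late tasks fail.** Work in the second sequence. For $t>T/2$ we have $z_t(s)=\sum_j\alpha_{t,j}s_j$, where $\alpha_t$ is supported on the at most $n$ sampled inputs. Put $A_t=\sum_j|\alpha_{t,j}|$.

Condition on the coordinate $s_j$ with the largest $|\alpha_{t,j}|$ and apply Jensen's inequality. This gives

$$\mathbb E_s\log\cosh z_t(s)\ge\log\cosh(A_t/n)\ge n^{-2}\log\cosh A_t,$$

where the last step follows by integrating $\tanh(nu)\le n\tanh u$. Also $\mathbb E_s\log G\le\log\bar G<\log4$. Hence $\prod_{t>T/2}\cosh A_t\le L:=4^{n^2}$, and the gains of all units $s$ stay in $[w_0,Lw_0]$.

Fix $t>T/2$ and set $E=w_0^2\sinh(A_t)/(2\gamma_t)$. Gradient flow does not increase the training loss, so $|f_t^t(j)|\le1+\sqrt n\le2^n$ on the sampled inputs. Moreover, $z_t(s)=A_t$ with probability at least $2^{-n}$. Therefore

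$$2^nA_t\ge\sum_j\alpha_{t,j}f_t^t(j)=\frac1{2\gamma_t}\mathbb E_s\big[w^{\rm start}w^{\rm end}z_t\sinh z_t\big]\ge2^{-n}A_tE .$$

Thus $E\le4^n$. This also holds when $A_t=0$, since then $E=0$.

The final output has the form $f_t^T(j)=\mathbb E_s[\chi(s)s_j]$, with $|\chi|\le L^2E\le4^{3n^2}$. By Bessel's inequality,

$$\sum_jf_t^T(j)^2\le4^{6n^2}=D/8.$$

So at least half of the inputs have $f_t^T(j)<1/2$, while their label is $1$. The risk on task $t$ is at least $1/8$.

In either case, half of the tasks contribute at least $1/8$ each to the sum of the two risks. The two averages therefore sum to at least $1/16$. $\blacksquare$
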